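\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\G}{\mathbb{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bydef}{\coloneqq}

\newtheorem{assumption}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}

\title{Uniform inference for the quantile density function\\
without Gaussian approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
I give a short, elementary proof of the theorem of \citet{F22} that confidence
bands built on the bias-corrected kernel quantile density estimator are
asymptotically exact on all of $[0,1]$. The assumptions are unchanged, and the
almost sure linear expansion of the estimator is proved along the way. The
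argument groups the sample spacings into independent gamma variables. Two
computations with the gamma density then replace the theory of Gaussian
approximation and anti-concentration for suprema of empirical processes.
\end{abstract}

\section{Introduction}

The \emph{quantile density}, or derivative of the quantile function, determines
how precisely quantiles can be estimated. Its usual estimator is a
kernel-weighted sum of sample spacings, studied by \citet{Sid60}, \citet{BG68},
\citet{Falk86}, and \citet{Jones92}, among others. A local polynomial
alternative, with pointwise limit theory, was recently proposed by \citet{JN26}.

\citet{F22} corrected the boundary bias of the kernel estimator and proved that
simulated critical values give asymptotically exact confidence bands on $[0,1]$.
His proof, which builds on \citet{AF22}, is the only one I know. It invokes four
substantial results: the uniform Bahadur-Kiefer theorem \citep{Bah66,Kie67}, the
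strong rates for kernel density estimators of \citet{GG02}, the coupling of
suprema of empirical and Gaussian processes of \citet{CCK14}, and the Gaussian
anti-concentration inequality used in that paper.

In this paper, I prove the same theorem without invoking any of the four. I show
that the studentized estimator and both simulated processes are close, up to
sign, to a single linear function of independent gamma variables
$A_1,\dots,A_k$, which are block averages of spacings. Two questions remain. The
first is whether the sign matters. It does not, because replacing every $A_j$ by
$1/A_j$ nearly reverses the sign and nearly preserves the joint distribution.
The second is whether the approximation errors affect the distribution of the
supremum. One integration by parts shows that they do not. No Gaussian process,
entropy bound or VC class appears, and the only outside results are the textbook
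facts listed at the start of the Appendix.

Several ideas are borrowed. The inversion of the empirical distribution function
in Lemma~\ref{lem:osc} is the argument of \citet{Bah66}, and the reduction to
uniform data by the mean value theorem is in the spirit of \citet{CR78}.
\citet{IM72} and \citet{Weiss74} approximated a growing set of order statistics
in total variation, with a normal distribution as the target. The integration by
parts in Lemma~\ref{lem:anti} adapts to gamma variables the Gaussian argument of
\citet[Theorem 1]{CK26}; see also \citet[Appendix C]{CCKK26}, who treat random
signs as well. The passage from anti-concentration to Kolmogorov distance follows
\citet{CCK14}. I have not seen the comparison of $A_j$ with $1/A_j$ used before
as a substitute for Gaussian approximation.

Section~\ref{sec:setup} gives the assumptions and the estimator.
Section~\ref{sec:BK} states the linear expansion, and Section~\ref{sec:CB} states
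the main theorem and explains its proof. Section~\ref{sec:concl} concludes. The
Appendix contains the complete proofs.

\section{Setup and bias-corrected estimator}\label{sec:setup}

Let $X_1,\dots,X_n$ be independent with distribution function $F$ and order
statistics $X_{(1)}\le\dots\le X_{(n)}$. The following are Assumptions 1, 2 and 4
of \citet{F22}.

\begin{assumption}[Distribution]\label{ass:F}
The support of $F$ is a compact interval. On this interval, $F$ has a
continuously differentiable density $f$ that lies between two positive constants.
\end{assumption}

\begin{assumption}[Kernel]\label{ass:K}
The function $K\ge0$ is even, has bounded variation, vanishes outside
$[-1/2,1/2]$, and integrates to one.
\end{assumption}

\begin{assumption}[Bandwidth]\label{ass:h}
The sequence $h=h_n>0$ satisfies
\[
h^{-1}=o\left(n^{1/2}(\log n)^{-2}(\log\log n)^{-1/2}\right),\qquad
h=o\left(n^{-1/3}(\log n)^{-1}\right).
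\]
\end{assumption}

By Assumption~\ref{ass:F}, the quantile density $q\bydef(F^{-1})'=1/f(F^{-1})$ is
Lipschitz and bounded away from zero on $[0,1]$. With
$K_h(z)\bydef h^{-1}K(z/h)$, define, for $u\in[0,1]$,
\[
\hat q_h(u)\bydef\sum_{i=1}^{n-1}K_h\left(u-\frac in\right)
\left(X_{(i+1)}-X_{(i)}\right),\qquad
\psi_h(u)\bydef\int_0^1K_h(u-z)\,dz .
\]
For $h\le1$, we have $1/2\le\psi_h\le1$. The bias-corrected estimator is
$\hat q_h^{bc}\bydef\hat q_h/\psi_h$, and its studentized version is
\[
Z_n^{bc}(u)\bydef\frac{\sqrt{nh}\,(\hat q_h^{bc}(u)-q(u))}{q(u)/\psi_h(u)}
=\sqrt{nh}\left(\frac{\hat q_h(u)}{q(u)}-\psi_h(u)\right).
\]

\section{Spacings and Bahadur-Kiefer expansion}\label{sec:BK}

The variables $U_i\bydef F(X_i)$ are uniform on $[0,1]$. Let $\tilde q_h$ be the
estimator $\hat q_h$ computed from $U_1,\dots,U_n$, and set
\[
Z_n^U(u)\bydef\sqrt{nh}\left(\tilde q_h(u)-\psi_h(u)\right),\qquad
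\G_n(u)\bydef\sqrt{nh}\left(\frac1n\sum_{i=1}^nK_h(U_i-u)-\psi_h(u)\right).
\]
The distributions of these two processes do not depend on $F$, so both can be
simulated.

\begin{thm}[Bahadur-Kiefer expansion]\label{thm:BK}
Let Assumptions \ref{ass:F} and \ref{ass:K} hold, and let $h\to0$. Then, uniformly
in $u\in[0,1]$,
\[
Z_n^{bc}(u)=Z_n^U(u)+O_{a.s.}(r_n)=-\G_n(u)+O_{a.s.}(r_n),
\]
where
$r_n\bydef n^{1/2}h^{3/2}+h^{-1/2}n^{-1/4}(\log n)^{1/2}(\log\log n)^{1/4}$.
\end{thm}

This gives Theorem 1 of \citet{F22}, where the remainder is
$r_n+h\log h^{-1}$. The proof uses the fact that every spacing entering
$\hat q_h(u)$ is a uniform spacing multiplied by a number close to $q(u)$. All
terms of the sum are nonnegative, so the relative error of the sum is no larger
than the largest relative error of a term. Boundary points need no separate
treatment.

\section{Uniform confidence bands}\label{sec:CB}

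With suprema taken over $u\in[0,1]$, let\footnote{Probability spaces are taken to
be complete, so that these suprema of jointly measurable processes are
measurable.}
\[
W_n^{bc}\bydef\sup_uZ_n^{bc}(u),\qquad W_n^\G\bydef\sup_u\G_n(u),\qquad
W_n^U\bydef\sup_uZ_n^U(u).
\]
Fix $\tau\in(0,1)$. Let $c_{n,\tau}$ be the $\tau$-quantile of either $W_n^\G$ or
$W_n^U$, and let $c_{n,\tau}^{abs}$ be the $\tau$-quantile of either
$\sup_u|\G_n(u)|$ or $\sup_u|Z_n^U(u)|$. Writing
$s_n(u)\bydef\psi_h(u)\sqrt{nh}$, the three confidence bands assert that, for all
$u\in[0,1]$,
\begin{gather}
q(u)\ge\frac{\hat q_h^{bc}(u)}{1+c_{n,\tau}/s_n(u)},\label{eq:CB1}\\
q(u)\le\frac{\hat q_h^{bc}(u)}{1-c_{n,\tau}/s_n(u)},\label{eq:CB2}\\
\frac{\hat q_h^{bc}(u)}{1+c_{n,\tau}^{abs}/s_n(u)}\le q(u)\le
\frac{\hat q_h^{bc}(u)}{1-c_{n,\tau}^{abs}/s_n(u)}.\label{eq:CB3}
\end{gather}
Denote the Kolmogorov distance by
$d(W,W')\bydef\sup_{t\in\R}|\Pb(W\le t)-\Pb(W'\le t)|$.

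\begin{thm}[Exactness of confidence bands]\label{thm:CB}
Under Assumptions \ref{ass:F}, \ref{ass:K} and \ref{ass:h},
\[
d(W_n^{bc},W_n^\G)\to0\qquad\text{and}\qquad d(W_n^{bc},W_n^U)\to0 .
\]
Both limits remain valid if $W_n^{bc}$ is replaced by $\sup_u(-Z_n^{bc}(u))$, or
if absolute values are inserted in all three suprema. For either choice of
critical values, each of the bands \eqref{eq:CB1}, \eqref{eq:CB2} and
\eqref{eq:CB3} has coverage probability $\tau+o(1)$.
\end{thm}

This is Theorem 2 of \citet{F22}, with one clarification. The two-sided band is
printed there with $\tau=1-\alpha/2$. Its limiting coverage is then $1-\alpha/2$,
in line with the simulations in Table 1 of that paper. Coverage $1-\alpha$ is
obtained with $\tau=1-\alpha$ in all three bands.

Theorem~\ref{thm:CB} does not follow at once from Theorem~\ref{thm:BK}. The
leading term of the expansion is $-\G_n$, whereas the critical value is computed
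from $+\G_n$. Moreover, a small remainder could matter if the supremum had much of
its mass in a short interval.

To settle both points, I divide the spacings into $k=\lfloor n/m\rfloor$ blocks of
length $m$. Up to a common factor, the block averages $A_j$ are independent gamma
variables with mean $1$ and variance $1/m$. The Kullback-Leibler divergence
between $A_j$ and $1/A_j$ is $O(1/m)$, so all the blocks can be inverted at once
if $m\gg\sqrt n$. The error caused by blocking is negligible if
$m\ll nh/(\log n)^2$. Under Assumption~\ref{ass:h}, the choice
$m\sim\sqrt{n\log\log n}$ meets both requirements.

\section{Conclusion}\label{sec:concl}

In the original proof of exactness, a Gaussian process supplies symmetry and
anti-concentration. The block averages of uniform spacings already have both
properties to the required accuracy, and each can be checked directly from the
gamma density. This gives the theorem for every kernel and bandwidth allowed by
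\citet{F22}.

\begin{thebibliography}{99}\small

\bibitem[Abramowitz and Stegun(1964)]{AS64}
Abramowitz, M. and I. A. Stegun (1964): \emph{Handbook of Mathematical
Functions}, National Bureau of Standards.

\bibitem[Andreyanov and Franguridi(2022)]{AF22}
Andreyanov, P. and G. Franguridi (2022): ``Nonparametric inference on
counterfactuals in first-price auctions,'' arXiv:2106.13856.

\bibitem[Bahadur(1966)]{Bah66}
Bahadur, R. R. (1966): ``A note on quantiles in large samples,'' \emph{Annals of
Mathematical Statistics}, 37, 577--580.

\bibitem[Bloch and Gastwirth(1968)]{BG68}
Bloch, D. A. and J. L. Gastwirth (1968): ``On a simple estimate of the reciprocal
of the density function,'' \emph{Annals of Mathematical Statistics}, 39,
1083--1085.

\bibitem[Chernozhukov et~al.(2014)]{CCK14}
Chernozhukov, V., D. Chetverikov, and K. Kato (2014): ``Gaussian approximation of
suprema of empirical processes,'' \emph{Annals of Statistics}, 42, 1564--1597.

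\bibitem[Chernozhukov et~al.(2026)]{CCKK26}
Chernozhukov, V., D. Chetverikov, K. Kato, and Y. Koike (2026): ``Sharp
high-dimensional Gaussian approximations over rectangles without covariance
restrictions,'' arXiv:2611.21474.

\bibitem[Chernozhukov and Koike(2026)]{CK26}
Chernozhukov, V. and Y. Koike (2026): ``Intrinsic geometry for Gaussian
anti-concentration, bootstrap and approximations,'' arXiv:2612.24214.

\bibitem[Cs\"org\H{o} and R\'ev\'esz(1978)]{CR78}
Cs\"org\H{o}, M. and P. R\'ev\'esz (1978): ``Strong approximations of the quantile
process,'' \emph{Annals of Statistics}, 6, 882--894.

\bibitem[Falk(1986)]{Falk86}
Falk, M. (1986): ``On the estimation of the quantile density function,''
\emph{Statistics \& Probability Letters}, 4, 69--73.

\bibitem[Franguridi(2022)]{F22}
Franguridi, G. (2022): ``Bias correction and uniform inference for the quantile
density function,'' arXiv:2207.09004.

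\bibitem[Gin\'e and Guillou(2002)]{GG02}
Gin\'e, E. and A. Guillou (2002): ``Rates of strong uniform consistency for
multivariate kernel density estimators,'' \emph{Annales de l'Institut Henri
Poincar\'e (B)}, 38, 907--921.

\bibitem[Ikeda and Matsunawa(1972)]{IM72}
Ikeda, S. and T. Matsunawa (1972): ``On the uniform asymptotic joint normality of
sample quantiles,'' \emph{Annals of the Institute of Statistical Mathematics},
24, 33--52.

\bibitem[Jacobsen and Neumeyer(2026)]{JN26}
Jacobsen, N. and N. Neumeyer (2026): ``Local polynomial estimation of quantile
density functions,'' arXiv:2607.16016.

\bibitem[Jones(1992)]{Jones92}
Jones, M. C. (1992): ``Estimating densities, quantiles, quantile densities and
density quantiles,'' \emph{Annals of the Institute of Statistical Mathematics},
44, 721--727.

\bibitem[Kiefer(1967)]{Kie67}
Kiefer, J. (1967): ``On Bahadur's representation of sample quantiles,''
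\emph{Annals of Mathematical Statistics}, 38, 1323--1342.

\bibitem[Shorack and Wellner(1986)]{SW86}
Shorack, G. R. and J. A. Wellner (1986): \emph{Empirical Processes with
Applications to Statistics}, Wiley.

\bibitem[Siddiqui(1960)]{Sid60}
Siddiqui, M. M. (1960): ``Distribution of quantiles in samples from a bivariate
population,'' \emph{Journal of Research of the National Bureau of Standards}, 64,
145--150.

\bibitem[Tsybakov(2009)]{Tsy09}
Tsybakov, A. B. (2009): \emph{Introduction to Nonparametric Estimation}, Springer.

\bibitem[Weiss(1974)]{Weiss74}
Weiss, L. (1974): ``The asymptotic sufficiency of a relatively small number of
order statistics in tests of fit,'' \emph{Annals of Statistics}, 2, 795--802.

\end{thebibliography}

\newpage
\part*{Appendix}
\appendix

Throughout, $n$ is large and $C$ denotes a nonrandom constant that depends only on
$F$ and $K$ and may change between occurrences. For a function $x$ on $[0,1]$, let
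$\|x\|\bydef\sup_z|x(z)|$ and $\omega(x,s)\bydef\sup_{|z-z'|\le s}|x(z)-x(z')|$.
Let $\hat H$ be the empirical distribution function of $U_1,\dots,U_n$, and let
$\hat V(z)\bydef U_{(\lfloor nz\rfloor+1)}$ for $z<1$ and
$\hat V(1)\bydef U_{(n)}$. Set
\begin{gather*}
e_n(z)\bydef\hat H(z)-z,\qquad v_n(z)\bydef\hat V(z)-z,\\
m\bydef\left\lceil\sqrt{n\log\log n}\,\right\rceil,\qquad
\delta\bydef m/n,\qquad \rho\bydef\sqrt{\delta\log n/n}.
\end{gather*}
In this notation, $r_n\sim\sqrt{n/h}\,(h^2+\rho)$.

I use five textbook facts. See \citet{SW86} for the first three,
\citet[Lemma 2.5]{Tsy09} for the fourth, and \citet[6.3.18]{AS64} for the fifth.
\begin{enumerate}
\item[(F1)] \emph{Bernstein's inequality.} If $N$ is binomial with mean at most
$\mu$, then $\Pb(|N-\E N|>x)\le2\exp\{-x^2/(2\mu+2x/3)\}$ for $x>0$.
\item[(F2)] \emph{The Chung-Smirnov law.} Almost surely,
$\limsup_n\sqrt{2n/\log\log n}\,\|e_n\|=1$.\footnote{This is needed only for the
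almost sure rate in Theorem~\ref{thm:BK}. For Theorem~\ref{thm:CB}, the bound
$\|e_n\|=O_p(n^{-1/2})$ would do.}
\item[(F3)] \emph{Exponential spacings.} If $S_i$ are the partial sums of
independent standard exponential variables, then $(U_{(i)})_{i\le n}$ is
distributed as $(S_i/S_{n+1})_{i\le n}$.
\item[(F4)] \emph{Pinsker's inequality.} The total variation distance between two
distributions is at most $\sqrt{D/2}$, where $D$ is their Kullback-Leibler
divergence.
\item[(F5)] \emph{Stirling's expansion.}
$\Gamma'(m)/\Gamma(m)=\log m-1/(2m)+O(m^{-2})$.
\end{enumerate}

\section{Proof of Theorem \ref{thm:BK}}

For a right-continuous function $x$ of bounded variation on $[0,1]$, define
\[
Tx(u)\bydef\sqrt{nh}\int_{(0,1]}K_h(u-z)\,dx(z).
\]
The map $T$ is linear, $\G_n=Te_n$, and $Z_n^U=Tv_n$. The first lemma is a form of
Koksma's inequality.

\begin{lem}\label{lem:T}
$\|Tx\|\le C\sqrt{n/h}\;\omega(x,2h)$. In particular,
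$\|Tx\|\le C\sqrt{n/h}\,\|x\|$.
\end{lem}

\begin{proof}
On $[-1/2,1/2]$, write $K=K_1-K_2$ with $K_l$ monotone and $0\le K_l\le C$. Then
$K_l=\int_0^C\one\{K_l>s\}\,ds$, and each set $\{K_l>s\}$ is an interval. It
corresponds to an interval of $z$'s of length at most $h$, whose $dx$-measure is
at most $\omega(x,2h)$ in absolute value. Integrate over $s$.
\end{proof}

\begin{lem}\label{lem:osc}
Almost surely, for all large $n$,
\begin{gather}
\omega(e_n,s)\le C\sqrt{s\log n/n}\quad\text{for all }s\ge(\log n)/n,
\label{eq:osc}\\
\|e_n\|\le\delta,\qquad\|v_n\|\le\delta,\qquad\|v_n+e_n\|\le C\rho.\label{eq:inv}
\end{gather}
\end{lem}

\begin{proof}
Apply (F1) to the number of $U$'s in $(i/n,j/n]$, with $\mu=\max(j-i,\log n)$ and
$x=5\sqrt{\mu\log n}\le5\mu$. The resulting probability is at most $2n^{-4}$.
There are at most $n^2$ such intervals, so by the Borel-Cantelli lemma all these
counts are eventually within their respective $x$ of their means. Any interval
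$(z,z']$ lies between two such grid intervals (the inner one possibly empty) whose
lengths differ from $z'-z$ by at most $2/n$. This gives \eqref{eq:osc}.

By (F2), eventually $\|e_n\|+1/n\le\delta$. Since
\[
v_n(z)+e_n(\hat V(z))=\hat H(\hat V(z))-z\in[0,1/n],
\]
we get first $\|v_n\|\le\delta$, and then
$\|v_n+e_n\|\le1/n+\omega(e_n,\delta)\le C\rho$.
\end{proof}

I now prove the theorem, working on the event \eqref{eq:inv}. By the mean value
theorem,
\[
X_{(i+1)}-X_{(i)}=q(\xi_i)\left(U_{(i+1)}-U_{(i)}\right),\qquad
U_{(i)}\le\xi_i\le U_{(i+1)}.
\]
Here $|\xi_i-i/n|\le\delta$, because $U_{(i)}-i/n=-e_n(U_{(i)})$ and
$U_{(i+1)}-i/n=v_n(i/n)$. Hence $|q(\xi_i)/q(u)-1|\le C(h+\delta)$ whenever
$K_h(u-i/n)\ne0$. The weights and the spacings are nonnegative, so
\[
|\hat q_h(u)/q(u)-\tilde q_h(u)|\le C(h+\delta)\,\tilde q_h(u).
\]
By Lemma~\ref{lem:T}, $\tilde q_h=\psi_h+Tv_n/\sqrt{nh}\le1+C\delta/h$. Together
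with a second use of Lemma~\ref{lem:T}, this yields
\[
\|Z_n^{bc}-Z_n^U\|\le C\sqrt{n/h}\,(h+\delta)^2,\qquad
\|Z_n^U+\G_n\|=\|T(v_n+e_n)\|\le C\sqrt{n/h}\,\rho .
\]
Both bounds are $O(r_n)$, since $\delta^2=o(\rho)$. \qed

\section{Proof of Theorem \ref{thm:CB}}

Write $Z\approx Z'$ if $\|Z-Z'\|=o_p((\log n)^{-1/2})$, and let
$k\bydef\lfloor n/m\rfloor$. Assumption~\ref{ass:h} and the choice of $m$ give
\begin{equation}\label{eq:rates}
\delta(\log n)^2/h\to0,\qquad r_n\sqrt{\log n}\to0,\qquad k/m\to0 .
\end{equation}

All three processes are functions of $(U_{(i)})_{i\le n}$, and the theorem
concerns only their distributions. By (F3), we may therefore take
$U_{(i)}=S_i/S_{n+1}$, with $U_{(0)}=S_0=0$. The bounds of Appendix A then hold
with probability tending to one. The block averages
\[
A_j\bydef(S_{jm}-S_{(j-1)m})/m,\qquad j=1,\dots,k,
\]
are independent, with mean $1$, variance $1/m$, and density
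$p(a)=\kappa a^{m-1}e^{-ma}$ on $(0,\infty)$, where $\kappa\bydef m^m/\Gamma(m)$.
For $a\in\R^k$, define
\[
Y_a(u)\bydef\sum_{j=1}^kw_j(u)(a_j-1),\qquad
w_j(u)\bydef\sqrt{nh}\int_{(j-1)\delta}^{j\delta}K_h(u-z)\,dz\ge0 .
\]
For every $u\in[0,1]$, the weights satisfy
\begin{equation}\label{eq:w}
\sqrt{nh}/3\le\sum_jw_j(u)\le\sqrt{nh},\qquad m/18\le\sum_jw_j(u)^2\le Cm .
\end{equation}
Indeed, the first pair of bounds holds because $1/2\le\psi_h\le1$ and the omitted
interval $(k\delta,1]$ contributes at most $C\delta/h=o(1)$ to $\psi_h$. The lower
bound in the second pair follows by Cauchy-Schwarz, as at most $2h/\delta$ weights
are nonzero. The upper bound follows from $w_j\le C\sqrt{nh}\,\delta/h$.

\begin{lem}[Reduction to blocks]\label{lem:block}
$Z_n^{bc}\approx Z_n^U\approx-\G_n\approx Y_A$, and
$\max_j(A_j-1)^2=O_p(\log n/m)$.
\end{lem}

\begin{proof}
The first two relations follow from Theorem~\ref{thm:BK} and \eqref{eq:rates}. Let
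$y$ be the continuous function that interpolates linearly between the values
\[
y(j\delta)\bydef U_{(jm)}-j\delta=-e_n(U_{(jm)}),\qquad j=0,\dots,k,
\]
and is constant on $[k\delta,1]$. Its slope on the $j$th block is $A_j'-1$, where
$A_j'\bydef nA_j/S_{n+1}$. Thus $Ty=Y_{A'}$.

On the event of Lemma~\ref{lem:osc}, $|U_{(jm)}-j\delta|\le\delta$, so $y(z)$ is a
convex combination of values of $-e_n$ at points within $2\delta$ of $z$. Hence
\[
\|y+e_n\|\le\omega(e_n,2\delta)\le C\rho,\qquad
\delta\max_j|A_j'-1|\le\omega(e_n,3\delta)\le C\rho .
\]
The first bound and Lemma~\ref{lem:T} give $\|Y_{A'}+\G_n\|=O_p(r_n)$. The second
gives $\max_j(A_j'-1)^2=O_p(\log n/m)$. Finally, $S_{n+1}/n=1+O_p(n^{-1/2})$, so
$\max_j|A_j-A_j'|=O_p(n^{-1/2})$, and $\|Y_A-Y_{A'}\|=O_p(\sqrt h)$ by
\eqref{eq:w}. Both claims follow.
\end{proof}

\begin{lem}[Symmetry]\label{lem:sym}
Let $1/A\bydef(1/A_1,\dots,1/A_k)$. Then $-Y_{1/A}\approx Y_A$, and the total
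variation distance between the distributions of $A$ and $1/A$ tends to zero.
\end{lem}

\begin{proof}
Since $(a-1)+(1/a-1)=(a-1)^2/a$, Lemma~\ref{lem:block} and \eqref{eq:w} give
\[
\|Y_A+Y_{1/A}\|=O_p\left(\sqrt{nh}\,\log n/m\right)=O_p\left(\sqrt h\log n\right),
\]
which proves the first claim. The density of $1/A_1$ is
$p^*(a)=\kappa a^{-m-1}e^{-m/a}$. Using $\E A_1^{-1}=m/(m-1)$,
$\E\log A_1=\Gamma'(m)/\Gamma(m)-\log m$, and (F5), we find
\[
\E\log\frac{p(A_1)}{p^*(A_1)}=m\,\E\left[2\log A_1-A_1+A_1^{-1}\right]
=m\left(-\frac1m+\frac1{m-1}+O(m^{-2})\right)=O(1/m).
\]
By independence, the divergence between $A$ and $1/A$ is $O(k/m)=o(1)$. Apply
(F4).
\end{proof}

Let $\Lambda$ denote any of the functionals $\sup_ux(u)$, $\sup_u(-x(u))$ and
$\|x\|$. Each satisfies $|\Lambda(x)-\Lambda(x')|\le\|x-x'\|$.

\begin{lem}[Anti-concentration]\label{lem:anti}
For all $t\in\R$ and $0<\varepsilon\le1/2$,
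\[
\Pb\left(|\Lambda(Y_A)-t|\le\varepsilon\right)\le C\varepsilon(1+|t|)+4k/m .
\]
\end{lem}

\begin{proof}
We have $M(a)\bydef\Lambda(Y_a)=\max_{w\in\mathcal W}\sum_jw_j(a_j-1)$, where the
compact set $\mathcal W\subset\R^k$ is the closure of $\{w(u)\}$, $\{-w(u)\}$ or
$\{\pm w(u)\}$, $u\in[0,1]$. Thus $M$ is convex and Lipschitz, and its right
partial derivative $M_j$ is bounded and nondecreasing in $a_j$. A maximizing $w$
is a subgradient of $M$, so it equals $(M_1,\dots,M_k)$ at almost every $a$.
Evaluating at $A$ and using \eqref{eq:w}, we have almost surely
\[
\sum_j(A_j-1)M_j=M,\qquad
\frac1{18}\min_jA_j\le\sigma^2\bydef\frac1m\sum_jA_jM_j^2\le C\max_jA_j .
\]

Let $g\ge0$ be smooth with compact support. Since $(ap(a))'=-m(a-1)p(a)$ and
$ap(a)$ vanishes at $0$ and $\infty$, integration by parts in $a_j$, with the other
coordinates fixed, gives
\begin{align*}
m\int_0^\infty(a_j-1)\,g(M)M_j\,p(a_j)\,da_j
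&=\int_0^\infty a_jp(a_j)\,d\left[g(M)M_j\right]\\
&\ge\int_0^\infty a_j\,g'(M)M_j^2\,p(a_j)\,da_j .
\end{align*}
The inequality drops the nonnegative measure $g(M)\,dM_j$. Averaging over the
other coordinates and summing over $j$ yields
\begin{equation}\label{eq:ibp}
\E\left[g'(M)\sigma^2\right]\le\E\left[g(M)M\right].
\end{equation}

Take the tent function that rises from $0$ with slope $1$ on
$[t-3\varepsilon/2,t+3\varepsilon/2]$ and then returns to $0$ with slope
$-3\varepsilon$, and let $g$ be its mollification at radius $\varepsilon/2$. Then
$0\le g\le3\varepsilon\one_{[t-2,t+2]}$ and
$g'\ge\one_{[t-\varepsilon,t+\varepsilon]}-3\varepsilon$. By \eqref{eq:ibp},
\[
\frac1{36}\,\Pb\left(|M-t|\le\varepsilon,\ \min_jA_j\ge\tfrac12\right)
\le\E\left[\sigma^2\one\{|M-t|\le\varepsilon\}\right]
\le3\varepsilon\left(|t|+2+\E\sigma^2\right).
\]
Finally, $\E\max_j(A_j-1)^2\le k/m\le1$, so $\E\sigma^2\le C$ and
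$\Pb(\min_jA_j<1/2)\le4k/m$.
\end{proof}

It remains to combine the lemmas.

\medskip\noindent\textbf{Kolmogorov distances.}
By Lemma~\ref{lem:T} and \eqref{eq:osc}, $\|\G_n\|\le C\sqrt{\log n}$ with
probability tending to one. By Lemma~\ref{lem:block}, there is thus
$R_n=C\sqrt{\log n}$ with $\Pb(\|Y_A\|>R_n)\to0$. Use this bound when $|t|>R_n+1$,
and Lemma~\ref{lem:anti} otherwise. For every positive sequence
$\varepsilon_n=o((\log n)^{-1/2})$, we obtain
\begin{equation}\label{eq:conc}
\sup_t\Pb\left(|\Lambda(Y_A)-t|\le\varepsilon_n\right)\to0 .
\end{equation}
If $Z\approx Y_A$, choose such a sequence with
$\Pb(\|Z-Y_A\|>\varepsilon_n)\to0$. Then
\begin{equation}\label{eq:transfer}
d\left(\Lambda(Z),\Lambda(Y_A)\right)\le\Pb\left(\|Z-Y_A\|>\varepsilon_n\right)
+\sup_t\Pb\left(|\Lambda(Y_A)-t|\le\varepsilon_n\right)\to0 .
\end{equation}
Applying this with $Z=-Y_{1/A}$ and $\Lambda(x)=\sup(-x)$, and using the total
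variation bound of Lemma~\ref{lem:sym}, gives
\[
d\left(\sup(-Y_A),\sup Y_A\right)\le d\left(\sup(-Y_A),\sup Y_{1/A}\right)
+d\left(\sup Y_{1/A},\sup Y_A\right)\to0 .
\]
Now apply \eqref{eq:transfer} with $Z=Z_n^{bc}$, $Z_n^U$ and $-\G_n$. Each of the
six variables $\sup(\pm Z_n^{bc})$, $\sup(\pm Z_n^U)$, $\sup(\pm\G_n)$ is at
distance $o(1)$ from $\sup Y_A$, and each of $\|Z_n^{bc}\|$, $\|Z_n^U\|$,
$\|\G_n\|$ is at distance $o(1)$ from $\|Y_A\|$. This proves all the claims
about~$d$.

\medskip\noindent\textbf{Coverage.}
Let $W'$ be one of the simulated suprema and $c$ its $\tau$-quantile. By
\eqref{eq:conc} and \eqref{eq:transfer}, the largest atom of $W'$ has mass $o(1)$,
so $\Pb(W'\le c)\to\tau$. Also $\Pb(|W'|>R_n+1)\to0$, so eventually
$|c|\le R_n+1=o(\sqrt{nh})$, and the denominators in
\eqref{eq:CB1}--\eqref{eq:CB3} are positive. The three coverage events are then
\[
\{\sup Z_n^{bc}\le c_{n,\tau}\},\qquad\{\sup(-Z_n^{bc})\le c_{n,\tau}\},\qquad
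\{\|Z_n^{bc}\|\le c_{n,\tau}^{abs}\}.
\]
By the claims about $d$, each has probability $\tau+o(1)$. \qed

\end{document}
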